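# Prompting and EXP-Completeness for Speed Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A speed prior discounts every explanation of the data by its running time. We ask whether a user with only polynomial time can nevertheless make a predictor based on such a prior carry out long computations. For the predictor obtained from Schmidhuber's prior by the standard algorithm, the answer is yes. Once it has been contradicted $n$ times in a row, its time penalty vanishes, up to a polynomial factor, for all programs running in time $2^{\Omega(n)}$. We deduce that its next-bit predictions are EXP-complete under deterministic polynomial-time Turing reductions. Earlier methods give only non-uniform or nondeterministic reductions. Under a circuit hardness assumption for PSPACE, we also give randomised polynomial-time reductions from EXP to every predictor based on Schmidhuber's prior or on $S_{Kt}$, and to Levin complexity itself. All results assume a reference machine with logarithmic simulation overhead.

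## 1 Introduction

In sequence prediction, a predictor is shown a string of bits and guesses the next one. A speed prior makes this guess by weighing all programs that could have printed the string, penalising each for its running time as well as its length. Schmidhuber (2002) introduced the first such prior, $S_{\text{Fast}}$, and Filan, Hutter and Leike (2016) introduced a second, $S_{Kt}$.

Filan et al. proved that both priors make $O(\log n)$ errors on any sequence computable in polynomial time. They gave algorithms that approximate $S_{\text{Fast}}$ in exponential time and $S_{Kt}$ in doubly-exponential time. They also ruled out polynomial-time algorithms, using an adversarial sequence in the style of Putnam (1963) that contradicts the predictor at every step.

These results say how much computation must be put into a speed prior. We ask how much can be got out. Suppose that a user with polynomial time may choose histories and see the predicted next bit. *Can the user make the predictor carry out an exponentially long computation?* The prior seems designed to prevent this: a program that needs $2^n$ steps has weight $O(2^{-n})$, and it competes with fast programs that simply guess.

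The closest earlier work is that of Allender et al. (2006). They showed that the strings of high Levin complexity $Kt$ are hard for EXP under non-uniform reductions and under nondeterministic reductions. Their uniform randomised reductions reach only PSPACE. These results transfer to speed priors. It is also known that $Kt$ is hard for randomised algorithms exactly when $\mathrm{EXP}\ne\mathrm{BPP}$ (see Liu and Pass, 2021), but this supplies no reduction. Hirahara (2020) obtained uniform reductions from EXP, and beyond, to unbounded Kolmogorov complexity, where time is free to begin with. To our knowledge, no deterministic or randomised polynomial-time reduction from EXP to $Kt$ or to a speed prior was known.

Our first contribution, in Section 3, is that the adversarial sequence is a *prompt* that switches off the time penalty. The time needed to compute this sequence is about the reciprocal of its prior probability. The program that computes it therefore always holds a noticeable share of the posterior. That program has already run for exponential time, so running for as long again costs it only a constant factor.

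Our main result, in Section 4, is that the predictor $\Lambda_{\text{Fast}}$ computed by the standard algorithm for $S_{\text{Fast}}$ satisfies
$$\mathrm P^{\Lambda_{\text{Fast}}}=\mathrm{EXP}.$$
This uses no unproved assumption. It holds for every predictor that approximately follows a speed prior and is, up to a polynomial factor, as fast as such a predictor can be.

In Section 5 we drop the condition on running time, at the price of a hardness assumption. Pseudorandom strings then serve as prompts, and EXP reduces to every predictor based on either prior, and to $Kt$.

## 2 Preliminaries

### 2.1 Setup and notation

Let $\mathbb B=\{0,1\}$. Logarithms are binary, $\langle n\rangle$ is a prefix-free code for $n$ with $O(\log n)$ bits, and the size of a circuit is its number of wires. Constants and unspecified polynomials may depend on the fixed machines and predictors under discussion.

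We fix a universal monotone machine $U$. For a nonempty string $x$, we write $p\to x$ if $U$ has read exactly $p$ at the moment when it finishes printing $x$. The number of steps taken by then is $t(p,x)$. For fixed $x$ these programs form a prefix-free set.

We assume that $U$ is *efficient*: for every monotone machine $T$ there are a string $I(T)$ and a constant $c_T$ such that, if $T$ prints $x$ from $p$ in $t$ steps, then $I(T)p\to x$ within $c_T\,t\log 2t$ steps. The simulation of Hennie and Stearns (1966) gives such a machine. Filan et al. require only polynomial overhead, but our proofs need this stronger bound.

The algorithm FAST runs, in phase $i$, every program $p$ with $|p|\le i$ for $2^{i-|p|}$ steps. We write $p\to_i x$ if $p\to x$ within that allowance. Then
$$S_{\text{Fast}}(x)=\sum_{i\ge1}2^{-i}\sum_{p\to_i x}2^{-|p|},\qquad S_{Kt}(x)=\sum_{p\to x}\frac{2^{-|p|}}{t(p,x)},$$
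$$Kt(x)=\min_{p\to x}\{|p|+\log t(p,x)\}.$$

Throughout, $S$ denotes either prior, with $\alpha=1$ for $S_{Kt}$ and $\alpha=2$ for $S_{\text{Fast}}$. Summing over the phases in which a program appears shows that in both cases
$$S(x)=\sum_{p\to x}w(p,x),\qquad \frac{2^{-\alpha|p|}}{t(p,x)}\le w(p,x)\le\frac{2\cdot2^{-\alpha|p|}}{t(p,x)}.\tag{1}$$
We give the empty string $\epsilon$ the value $S(\epsilon)=1$. Then $S(x0)+S(x1)\le S(x)$ for all $x$. We write $S(y\mid x)=S(xy)/S(x)$.

If a fixed machine $T$ prints $x$ from each $p$ in a set $P$, taking at most $\tau$ steps, then efficiency gives
$$S(x)\ge\frac{\Omega(1)}{\tau\log2\tau}\sum_{p\in P}2^{-\alpha|p|}.\tag{2}$$
From (1) and the machine that copies its input, we also have
$$S(x)\ge4^{-Kt(x)}\ge2^{-O(|x|)}.\tag{3}$$

### 2.2 Predictors

**Definition 1.** A function $\Lambda:\mathbb B^*\to\mathbb B$ is an *$S$-predictor* if there is a constant $\gamma\ge1$ such that $S(x\bar b)\le\gamma S(xb)$ whenever $b=\Lambda(x)$, where $\bar b=1-b$. It is *time-optimal* if a deterministic algorithm computes $\Lambda(x)$ in time
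$$\frac{\mathrm{poly}(|x|)}{\min\{S(x0),S(x1)\}}.$$

Choosing the likelier bit under $S$, or under any constant-factor approximation to $S$, gives an $S$-predictor, however ties are broken. We use $\Lambda$ as an oracle by identifying it with the language $\{x:\Lambda(x)=1\}$. The term "time-optimal" is justified in Section 3.1.

The standard algorithm for $S_{\text{Fast}}(x)$ adds up the contributions from the first $k$ phases of FAST (Schmidhuber, 2002; Filan et al., 2016, Section 5.1). For a fixed rational $\varepsilon>0$, we stop it at the first $k$ for which $2^{-k}$ is at most $\varepsilon$ times the sum collected. Let $\Lambda_{\text{Fast}}$ predict the bit with the larger estimate, breaking ties with $0$.

**Proposition 2.** $\Lambda_{\text{Fast}}$ is a time-optimal $S_{\text{Fast}}$-predictor.

*Proof.* By Kraft's inequality, the phases after the $k$th contribute at most $2^{-k}$. So the estimate lies between $S(x)/(1+\varepsilon)$ and $S(x)$, and we may take $\gamma=1+\varepsilon$. The stopping condition holds once $2^{-k}\le\varepsilon S(x)/(1+\varepsilon)$. Hence $2^k=O(1/S(x))$, and $k=O(|x|)$ by (3). The first $k$ phases take time $2^k\,\mathrm{poly}(k+|x|)$. ∎

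Let $\mathrm{err}(y\mid x)$ be the number of positions $j$ with $\Lambda(xy_{<j})\ne y_j$. For fixed $x$ and $\ell$, the map from $y\in\mathbb B^\ell$ to its pattern of errors is a bijection of $\mathbb B^\ell$. Put $\delta=\log(1+1/\gamma)$. The usual mistake bound takes the following form.

**Lemma 3.** Every $S$-predictor satisfies $S(y\mid x)\le2^{-\delta\,\mathrm{err}(y\mid x)}$.

*Proof.* Appending a bit never increases $S$. If $b\ne\Lambda(u)$, then $S(u)\ge S(ub)+S(u\bar b)\ge(1+1/\gamma)S(ub)$. ∎

### 2.3 Results from complexity theory

We use six standard results. The last two are needed only in Section 5.

**(F1) Extractors** (Guruswami et al., 2009). For $1\le\ell\le n/2$ there is a map $\mathrm{Ext}_\ell:\mathbb B^n\times\mathbb B^{O(\log n)}\to\mathbb B^\ell$, uniformly computable in time $\mathrm{poly}(n)$, with the following property. If $v$ is uniform on a set of at least $4^\ell$ strings and $s$ is an independent uniform seed, then $\mathrm{Ext}_\ell(v,s)$ is within variation distance $1/4$ of uniform. The constant in the seed length does not depend on $\ell$.

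**(F2) Random strings** (Allender et al., 2006; the second inclusion rests on Trevisan and Vadhan, 2007). Suppose that $D$ contains at least half of the strings of each length, and that $Kt(y)=\Omega(|y|)$ for $y\in D$. Then $\mathrm{EXP}\subseteq\mathrm P^D/\mathrm{poly}$ and $\mathrm{PSPACE}\subseteq\mathrm{BPP}^D$.

**(F3) Instance checkers** (Babai et al., 1991). Some EXP-complete language $L$ has a probabilistic polynomial-time oracle machine, its *checker*, that outputs $0$, $1$ or "?" and behaves as follows on input $z$. With oracle $L$, it always outputs $L(z)$. With any oracle, it outputs $1-L(z)$ with probability at most $2^{-|z|}$.

**(F4) Derandomisation** (Impagliazzo and Wigderson, 1997; Klivans and van Melkebeek, 2002). Suppose that a deterministic algorithm with oracle $A$, given a power of two $N$, prints in time $\mathrm{poly}(N)$ an $N$-bit truth table whose $A$-oracle circuit complexity is $N^{\Omega(1)}$. Then $\mathrm{BPP}^A=\mathrm P^A$.

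**(F5) Generators** (Babai et al., 1993; Sudan et al., 2001; Klivans and van Melkebeek, 2002). There is a constant $c_0$ such that, for $m\le N\le2^m$ and $f:\mathbb B^m\to\mathbb B$, there is a map $G_{f,N}:\mathbb B^{\mathrm{poly}(m)}\to\mathbb B^N$ with two properties. Its bits are uniformly computable in space $\mathrm{poly}(m)$ with oracle $f$. If $f$ has no SAT-oracle circuit of size $N^{c_0}$, then no SAT-oracle circuit of size $N$ distinguishes its output from uniform with advantage $1/N$.

**(F6) Approximate counting** (Stockmeyer, 1985, in non-uniform form). For every circuit $C(x,r)$ there is a SAT-oracle circuit of size polynomial in that of $C$ which, given $x$, estimates $\Pr_r[C(x,r)=1]$ within a factor of $2$.

## 3 Prompts

In this section, we first construct a history after which slow programs are no longer penalised. We then show how to recover the output of such a program from one-bit predictions.

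### 3.1 The adversarial sequence

The *adversarial sequence* $a_{1:\infty}$ of a predictor $\Lambda$ is given by $a_n=1-\Lambda(a_{<n})$. A user obtains $a_{1:n}$ with $n$ queries.

**Theorem 4** (*The adversarial sequence cancels the time penalty*). Let $\Lambda$ be a time-optimal $S$-predictor. There is a constant $c$ such that, for all $n\ge2$ and all nonempty $y$,
$$S(y\mid a_{1:n})\ \ge\ n^{-c}\sum_{\substack{p\to y\\ t(p,y)\le2^{\delta n}}}2^{-\alpha|p|}.$$

*Proof.* Put $R=1/S(a_{1:n})$. The predictor errs on every bit of $a_{1:n}$, so Lemma 3 and (3) give
$$2^{\delta n}\le R\le2^{O(n)}.$$
For $j\le n$, Definition 1 shows that both $S(a_{<j}0)$ and $S(a_{<j}1)$ are at least $S(a_{1:j})/\gamma\ge1/(\gamma R)$. By time-optimality, $a_{1:n}$ can be computed from $n$ in time $\mathrm{poly}(n)R$.

Let $T$ read $\langle n\rangle$, print $a_{1:n}$, and then behave like $U$ on the rest of its input. Suppose that $p\to y$ within $2^{\delta n}\le R$ steps. Then $T$ prints $a_{1:n}y$ from $\langle n\rangle p$ within $\tau=\mathrm{poly}(n)R$ steps. Since $\log2\tau=O(n)$ and $|\langle n\rangle|=O(\log n)$, inequality (2) yields
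$$S(a_{1:n}y)\ge\frac1{\mathrm{poly}(n)\,R}\sum_{\substack{p\to y\\ t(p,y)\le2^{\delta n}}}2^{-\alpha|p|}.$$
Dividing by $S(a_{1:n})=1/R$ proves the theorem. ∎

The same machine explains the term "time-optimal". Suppose that an algorithm for any $S$-predictor lets us compute its $a_{1:n}$ in time $\tau\le R$. Then (2) gives $1/R\ge1/(\mathrm{poly}(n)\,\tau)$. So along the adversarial sequence, the time allowed by Definition 1 cannot be improved by more than a polynomial factor.

Theorem 4 extends the logarithmic error bound from polynomial-time sequences to exponential-time ones.

**Corollary 5.** Let $\Lambda$ be a time-optimal $S$-predictor, and let $y_{1:m}$ be computable from $m$ in time $2^{O(m)}$. Then $\mathrm{err}(y_{1:m}\mid a_{1:Cm})=O(\log m)$ for some integer constant $C$.

*Proof.* For large enough $C$, a program of length $O(\log m)$ prints $y_{1:m}$ within $2^{\delta Cm}$ steps. Apply Theorem 4 and Lemma 3. ∎

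Without a prompt there can be $m$ errors, as the case $y=a$ shows.

### 3.2 Reading a prompted predictor

A user cannot simply follow the predictions, because after one unnoticed error the later ones carry no guarantee. Trying every placement of $O(\log n)$ errors takes time $n^{O(\log n)}$. Instead we have the predictor continue with short hashes of the string we want.

**Definition 6.** The *fingerprints* of $v\in\mathbb B^n$ are the strings
$$\mathrm{Ext}_\ell(v_{1:j}0^{n-j},s),$$
where $1\le\ell\le n/2$, $0\le j\le n$ and $s$ is a seed. We call $v$ *$c$-legible after $x$* if $S(y\mid x)\ge n^{-c}$ for every fingerprint $y$ of $v$.

A fingerprint is computable in time $\mathrm{poly}(n)$ from $v$ and its *label* $(\ell,j,s)$. The label has a prefix-free code of $O(\log n)$ bits.

**Theorem 7** (*Legible strings can be listed*). For every $S$-predictor $\Lambda$ and constant $c$, there is a deterministic polynomial-time algorithm with oracle $\Lambda$ that, given $x$ and $1^n$, prints a list containing every $v\in\mathbb B^n$ that is $c$-legible after $x$.

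The proof uses the following lemma. Its bound on the list size is the familiar view of extractors as codes (Ta-Shma and Zuckerman, 2004).

**Lemma 8.** Let $\ell\le n/2$. Given $B\subseteq\mathbb B^\ell$ with $|B|\le2^{\ell-1}$, one can list in time $\mathrm{poly}(n,2^\ell)$ every $v\in\mathbb B^n$ whose fingerprints of length $\ell$ all lie in $B$.

*Proof of Lemma 8.* Let $Z$ be the set of $v\in\mathbb B^n$ such that $\mathrm{Ext}_\ell(v,s)\in B$ for every seed $s$. On a uniform element of $Z$, the extractor's output lies in $B$ with certainty, so it is at distance at least $1/2$ from uniform. By (F1), $|Z|<4^\ell$. Membership in $Z$ can be tested by trying all seeds.

Let $Z_j$ consist of the $u\in\mathbb B^j$ such that $u_{1:i}0^{n-i}\in Z$ for all $i\le j$. Then $|Z_j|\le|Z|$, and we obtain $Z_{j+1}$ by testing both one-bit extensions of each member of $Z_j$. The required list is $Z_n$. ∎

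*Proof of Theorem 7.* Fix an integer $c'\ge c/\delta$. Put $e=c'\lceil\log n\rceil$ and $\ell=2e+1$. We may assume that $n$ is large enough that $\ell\le n/2$. The set
$$B=\{y\in\mathbb B^\ell:\mathrm{err}(y\mid x)\le e\}$$
contains exactly half of $\mathbb B^\ell$, and can be found with $\mathrm{poly}(n)$ queries. By Lemma 3, it contains all length-$\ell$ fingerprints of every $c$-legible string. Apply Lemma 8. ∎

## 4 Time-optimal predictors

In this section, we determine exactly what a polynomial-time user can compute with a time-optimal predictor.

**Theorem 9** (*Time-optimal prediction is EXP-complete*). Every time-optimal $S$-predictor $\Lambda$ satisfies $\mathrm P^\Lambda=\mathrm{EXP}$. In particular, $\Lambda_{\text{Fast}}$ is EXP-complete under deterministic polynomial-time Turing reductions.

Theorem 4 removes the charge for time but keeps the charge for length, so a program that contains the user's instance is still exponentially unlikely. We therefore ask for an object that depends only on the length of the instance: a small circuit that solves all instances of that length by making further calls to $\Lambda$. The strategy of listing candidates and then checking them follows Trevisan and Vadhan (2007) and Hirahara (2020).

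We need a lemma that adapts arguments of Allender et al. (2006) to predictors.

**Lemma 10.** Let $\Lambda$ be any $S$-predictor.

(a) $\mathrm{EXP}\subseteq\mathrm P^\Lambda/\mathrm{poly}$ and $\mathrm{PSPACE}\subseteq\mathrm{BPP}^\Lambda$.

(b) If $\Lambda\in\mathrm{EXP}$, then $\mathrm{BPP}^\Lambda=\mathrm P^\Lambda$.

*Proof of Lemma 10.* (a) The set $D=\{y:\mathrm{err}(y\mid\epsilon)\ge|y|/2\}$ belongs to $\mathrm P^\Lambda$ and contains at least half of the strings of each length. By (3) and Lemma 3, its members satisfy
$$4^{-Kt(y)}\le S(y)\le2^{-\delta|y|/2}.$$
Thus (F2) applies.

(b) Let $\Lambda$ be computable in time $2^{O(n^b)}$, where $b\ge1$. Suppose that $a_{1:N}$, read as a truth table, has a $\Lambda$-oracle circuit of size at most $s$, where $s\ge\log N$. A fixed machine can read an $O(s\log s)$-bit description of this circuit and print $a_{1:N}$ in time $2^{O(s^b)}$. By Lemma 3 and (2),
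$$\delta N\le-\log S(a_{1:N})=O(s^{b+1}).$$
So $s=N^{\Omega(1)}$. Since $a_{1:N}$ is obtained with $N$ queries, (F4) applies. ∎

*Proof of Theorem 9.* By (3), $\Lambda$ is computable in time $2^{O(|x|)}$. Hence $\mathrm P^\Lambda\subseteq\mathrm{EXP}$. By Lemma 10(b), it remains to show that the language $L$ of (F3) is in $\mathrm{BPP}^\Lambda$.

On inputs of length $m$, the checker asks queries of length at most $q(m)$, for some polynomial $q$. By Lemma 10(a), there is a tuple of $\Lambda$-oracle circuits that decides $L$ on all lengths up to $q(m)$ and has a description of length $\mathrm{poly}(m)$. Let $W_m$ be the first such description. Since $L$ and $\Lambda$ are both in EXP, exhaustive search finds $W_m$ in time $2^{\mathrm{poly}(m)}$.

Now choose a polynomial $n=n(m)$, and let $v_m\in\mathbb B^n$ be $W_m$ padded with $10\cdots0$. Each fingerprint of $v_m$ is printed by a program consisting of fixed code, $\langle m\rangle$ and a label. This program has $O(\log n)$ bits and runs in time $2^{\mathrm{poly}(m)}\mathrm{poly}(n)$, where the polynomial in the exponent does not depend on the choice of $n$. We take $n(m)$ large enough that this time is at most $2^{\delta n}$ for all large $m$. By Theorem 4, $v_m$ is then $c$-legible after $a_{1:n}$, for a constant $c$ independent of $m$.

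On input $z$ of length $m$, the reduction does the following.

1. It computes $a_{1:n}$.
2. It uses Theorem 7 to obtain a list containing $v_m$.
3. For each entry that describes a tuple of circuits, it runs the checker on $z$. It answers the checker's queries by evaluating those circuits with oracle $\Lambda$.
4. It outputs the first answer other than "?".

The entry $v_m$ always produces the answer $L(z)$. The probability that some entry produces the wrong answer is at most $\mathrm{poly}(m)2^{-m}$. Therefore $L\in\mathrm{BPP}^\Lambda=\mathrm P^\Lambda$. ∎

Note that the theorem covers *every* time-optimal predictor. The hardness does not depend on hiding information in a specially chosen tie-breaking rule.

## 5 Arbitrary predictors

Theorem 4 needs a program that reproduces the predictor's choices quickly. We know of no such program for the exact maximiser of $S_{\text{Fast}}$, or for any $S_{Kt}$-predictor. In this section, we construct prompts that do not depend on the predictor, under the following hypothesis.

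**(H)** For some $\eta>0$, some language in PSPACE requires SAT-oracle circuits of size $2^{m^\eta}$ on all sufficiently large input lengths $m$.

**Theorem 11** (*All speed-prior prediction is EXP-hard*). Assume (H). Then $\mathrm{EXP}\subseteq\mathrm{BPP}^\Lambda$ for every $S_{\text{Fast}}$-predictor and every $S_{Kt}$-predictor $\Lambda$.

### 5.1 Deep prompts

Let $M^\tau(x)$ be the probability that $U$, reading fair coin flips, prints $x$ within $\tau$ steps. We want strings that have short, slow programs but look random to $M^\tau$. Such strings are deep in the sense of Bennett (1988) and Antunes et al. (2006).

**Lemma 12.** Assume (H). There are a polynomial $d(k)\ge k$ and strings $g(k,n,r)\in\mathbb B^n$, for $n\le2^k$ and $r\in\mathbb B^{d(k)}$, whose bits are computable in space $O(d(k))$ and which have the following property. For all large $k$ and all $n\le2^k$, at least $3/4$ of the strings $r$ satisfy
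$$M^{2^k}(g(k,n,r))\le2^{5-n}.\tag{4}$$

*Proof.* By (F6), a SAT-oracle circuit of size $N=2^{O(k)}$, with $N\ge2^k$, can estimate $M^{2^k}(x)$ within a factor of $2$ and accept $x\in\mathbb B^n$ when the estimate exceeds $2^{4-n}$. It accepts every $x$ with $M^{2^k}(x)>2^{5-n}$, and only strings with $M^{2^k}(x)>2^{3-n}$. Since these probabilities sum to at most $1$, it accepts at most $1/8$ of $\mathbb B^n$.

Choose $m=\mathrm{poly}(k)$ with $2^{m^\eta}>N^{c_0}$, and let $f$ be the hard language on length $m$. Let $g(k,n,r)$ be the first $n$ bits of $G_{f,N}(r)$. By (F5), the circuit accepts this string with probability at most $1/8+1/N\le1/4$. Finally, take $d(k)$ to bound both the seed length and the space used, including the space for computing $f$. Surplus bits of $r$ are ignored. ∎

We call $x=g(k,n,r)$ *deep* if it satisfies (4). Since $n$ may be much larger than $d(k)$, a deep string remains deep when the user's instance is appended to it.

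**Lemma 13.** There is a constant $C\ge3$ such that the following hold whenever $x=g(k,n,r)$ is deep and $|z|+Cd(k)\le n/5$.

(a) $Kt(xz)\le|z|+Cd(k)$.

(b) Every program $p$ attaining $Kt(xz)$ has $2^k<t(p,xz)\le2^n$.

(c) Programs with $2^k<t(p,xz)\le2^n$ contribute at least half of $S(xz)$.

*Proof.* Note that $n\ge15$.

(a) A fixed machine reads $\langle k\rangle\langle n\rangle r$, prints $x$ in time $2^{O(d(k))}$, and then copies its input.

(b) By (a), $|p|\le n/5$ and $t(p,xz)\le2^{n/5}$. If $t(p,xz)\le2^k$, then $M^{2^k}(x)\ge2^{-n/5}$, contradicting (4).

(c) By (a) and (3), $S(xz)\ge2^{-2n/5}$. By (1), the programs taking at most $2^k$ steps contribute at most $2M^{2^k}(x)\le2^{6-n}$. By Kraft's inequality, those taking more than $2^n$ steps contribute at most $2^{1-n}$. The total is less than $\frac12\,2^{-2n/5}$. ∎

### 5.2 From lists to decisions

We say that an oracle $A$ *lists* a function $F$ if some probabilistic polynomial-time algorithm with oracle $A$, on every input $z$, prints a list that contains $F(z)$ with probability at least $1/2$. Let $\mathcal F$ be the class of functions that are computable in time $2^{\mathrm{poly}(|z|)}$ and have output length $\mathrm{poly}(|z|)$. The next lemma uses the reference-point method of Sudan et al. (2001).

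**Lemma 14.** If $A$ lists every function in $\mathcal F$, then $\mathrm{EXP}\subseteq\mathrm{BPP}^A$.

*Proof of Lemma 14.* We decide the language $L$ of (F3) on an input of length $m$. Choose $h=\mathrm{poly}(m)$ of the form $2\cdot3^i$, larger than $m$ and than the length of any query of the checker. Padding with $10\cdots0$ identifies the queries with points of $\mathbb B^h$. Let $\mathbb F$ be the field with $2^h$ elements defined by the irreducible polynomial $X^h+X^{h/2}+1$. Let $P:\mathbb F^h\to\mathbb F$ be the multilinear polynomial that agrees with $L$ on padded strings and vanishes at $0^h$.

For $v,e\in\mathbb F^h$, let $F(v,e)$ be the univariate polynomial $P(v+Xe)$, which has degree at most $h$. Then $F\in\mathcal F$. By merging $h$ independent lists, we can list $F$ with failure probability at most $2^{-h}$.

Choose $v^*\in\mathbb F^h$ uniformly. Listing $F(v^*,0)$ gives polynomially many candidates $\beta$ for $P(v^*)$. For each candidate, run the checker with fresh coins, answering each new query $v$ as follows.

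1. Draw $\xi\in\mathbb F\setminus\{0\}$ uniformly, and put $e=(v^*-v)/\xi$.
2. List $F(v,e)$, and take the first polynomial $Q$ of degree at most $h$ in the list with $Q(\xi)=\beta$.
3. Answer $1$ if there is such a $Q$ and $Q(0)=1$. Otherwise answer $0$.

Repeated queries receive the same answer. Output the first result other than "?".

In each run the answers form a random oracle that is independent of the checker's coins. So the probability that any run gives the wrong result is at most $\mathrm{poly}(m)2^{-m}$.

The value $\beta=P(v^*)$ is among the candidates except with probability $2^{-h}$. Consider the run with this value. Fix the checker's coins, and let $v$ be one of the queries it would ask with oracle $L$. This query does not depend on $v^*$. For each value of $\xi$ the direction $e$ is therefore uniform, so $\xi$ is independent of $e$ and of the list. Each incorrect polynomial in the list agrees with $F(v,e)$ at $\xi$ with probability at most $h/(2^h-1)$. The correct polynomial takes the value $\beta$ at $\xi$ and the value $P(v)$ at $0$.

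By a union bound, all these queries are answered correctly except with probability $\mathrm{poly}(m)2^{-h}$. In that event the run returns the correct result. ∎

*Proof of Theorem 11.* By Lemma 14, it suffices to list a given $F\in\mathcal F$ on long inputs $z$. Choose a polynomial $k=k(|z|)\ge|z|$ such that $F(z)$ is computable within $2^k$ steps. Then choose a polynomial $n=n(|z|)$ with $n>|F(z)|$ and $|z|+Cd(k)\le n/5$. For long $z$ we have $n\le2^k$. Let $v\in\mathbb B^n$ be $F(z)$ padded with $10\cdots0$.

Draw $r$ uniformly, and compute $x=g(k,n,r)$ using $\mathrm{PSPACE}\subseteq\mathrm{BPP}^\Lambda$ from Lemma 10(a). After error reduction, we obtain a deep $x$ with probability at least $2/3$.

Consider a machine that reads $\langle n\rangle\langle i\rangle\langle i'\rangle$ and a label. It runs $U$ on the rest of its input until $n+i+i'$ bits have been printed, keeping a copy of them. It then applies $F$ to the $i$ bits following the first $n$, pads the result, and prints the fingerprint with the given label.

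Let $y$ be a fingerprint of $v$, let $|u|\le n$, and suppose that $p\to xzu$ with $2^k<t(p,xzu)\le2^n$. The lower bound on $t(p,xzu)$ absorbs the time spent computing $F$. The upper bound makes the simulation overhead $O(n)$. So our machine yields a program $p'\to xzuy$ with
$$|p'|\le|p|+O(\log n),\qquad t(p',xzuy)\le\mathrm{poly}(n)\,t(p,xzu).\tag{5}$$
Distinct programs $p$ yield distinct programs $p'$.

Take $u$ empty and sum over $p$. By (1), (5) and Lemma 13(c),
$$S(xzy)\ge S(xz)/\mathrm{poly}(n).$$
Thus $v$ is $c$-legible after $xz$ for a constant $c$, and Theorem 7 lists it. ∎

The same hypothesis replaces the doubly-exponential upper bound for $S_{Kt}$ by a matching one.

**Corollary 15.** Assume (H). Then both priors have predictors in EXP, and every such predictor $\Lambda$ satisfies $\mathrm P^\Lambda=\mathrm{EXP}$.

*Proof.* The second claim follows from Theorem 11 and Lemma 10(b). For the first, Proposition 2 leaves only $S_{Kt}$ to consider.

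We have $S_{Kt}(x)=\mathbb E[1/\tau]$, where $\tau\le\infty$ is the time $U$ takes to print $x$ from fair coin flips. By (3), we can compute a power of two $R=2^{O(|x|)}$ with $S_{Kt}(x)\ge10/R$. Draw $j$ uniformly from $\{1,\dots,R\}$, and accept if $\tau\le R/j$. The acceptance probability is $\mathbb E\lfloor R/\tau\rfloor/R$, which is within $1/R$ of $S_{Kt}(x)$.

This experiment is a circuit of size $N=2^{O(|x|)}$, and we may take $N\ge R$. Averaging over all seeds of $G_{f,N}$, with $f$ chosen as in Lemma 12, estimates its acceptance probability within $1/R$ in time $2^{\mathrm{poly}(|x|)}$. This gives $S_{Kt}(x)$ with relative error at most $1/5$. ∎

### 5.3 Levin complexity

Deep prompts also work for $Kt$. One more step is needed, because $2^{-Kt}$ need not be a semimeasure: most continuations of a given string might be cheap.

**Theorem 16** (*$Kt$ is EXP-complete under randomised reductions*). Assume (H), and let $A=\{(x,j):j\in\mathbb N,\ Kt(x)\le j\}$. Then $\mathrm{BPP}^A=\mathrm{EXP}$.

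*Proof.* Running FAST shows that $A\in\mathrm{EXP}$, which gives one inclusion. For the other, we list a given $F\in\mathcal F$ and apply Lemma 14.

The oracle lets us compute $\kappa(x)=\lceil Kt(x)\rceil$. Each program prints at most one string of a given length, so fewer than $2^{j+1}$ strings of any one length have $\kappa\le j$. In particular, (F2) applies to $\{y:\kappa(y)\ge|y|-2\}$, and $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$.

Choose $k$, $n$, $v$ and $x$ as in the proof of Theorem 11, and suppose that $x$ is deep. Call $u$ *short* if $|zu|+Cd(k)\le n/5$. By Lemma 13(b) and (5), there is an integer constant $c$ such that
$$\kappa(xzuy)\le\kappa(xzu)+c\log n\tag{6}$$
for every short $u$ and every fingerprint $y$ of $v$. Put
$$\ell=4c\lceil\log n\rceil,\qquad K=\kappa(xz),\qquad J=\lceil2(K+5)/\ell\rceil,$$
$$B(u)=\{y\in\mathbb B^\ell:\kappa(xzuy)\le\kappa(xzu)+\ell/4\}.$$
Each set $B(u)$ can be found in polynomial time.

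Start with $u$ empty. While $|B(u)|>2^{\ell-1}$, append a uniformly random element of $B(u)$ to $u$. Give up once $J$ blocks have been appended. By Lemma 13(a), $J\ell=O(|z|+d(k)+\log n)$. So every $u$ that occurs is short, provided the polynomial $n$ was chosen large enough.

Any particular string of $J$ blocks is reached with probability at most $2^{-J(\ell-1)}$. Every reachable such string has $\kappa(xzu)\le K+J\ell/4$. Since $\ell\ge4$, the probability of giving up is at most
$$2^{K+J\ell/4+1}\,2^{-J(\ell-1)}\le2^{K+1-J\ell/2}\le\frac1{16}.$$

Otherwise we stop with $|B(u)|\le2^{\ell-1}$. By (6), $B(u)$ contains all length-$\ell$ fingerprints of $v$, so Lemma 8 lists $v$. The overall success probability is at least $\frac23\cdot\frac{15}{16}=\frac58$. It stays above $1/2$ when the uniform choices are made by rejection sampling with a polynomial cutoff. ∎

## 6 Discussion

We have shown that a speed prior's preference for fast explanations can be cancelled by conditioning on a short history. The cause is that the prior charges for total running time. When two computations are run in succession, their length penalties multiply, but their running times only add. Ronneburger (2004) used this asymmetry to show that symmetry of information fails for $Kt$. What is special to a speed prior is that its own predictions lead the user, one bit at a time, to a history in which the time has already been paid for.

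It is useful to compare this with prompting Solomonoff's predictor, studied by Hou (2026). There the aim is to steer the forecast towards a known target, and short prompts exist but cannot in general be computed. Here the user does not know the desired continuation. The prompt does not depend on that continuation, and it is obtained simply by disagreeing with the predictor.

Our unconditional answer covers time-optimal predictors. For the exact maximiser of $S_{\text{Fast}}$, for $S_{Kt}$ and for $Kt$, we have proved hardness only under (H), and we do not know whether that hypothesis can be removed. An unconditional deterministic version of Theorem 16 would show that $Kt$ is not computable in polynomial time; see Brandt (2024) for that problem. We also do not know whether Theorem 9 holds for every reference machine with polynomial simulation overhead, since the cancellation in Theorem 4 is then lost.

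## References

E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek and D. Ronneburger. Power from random strings. *SIAM Journal on Computing*, 35(6), 2006.

L. Antunes, L. Fortnow, D. van Melkebeek and N. V. Vinodchandran. Computational depth: concept and applications. *Theoretical Computer Science*, 354(3), 2006.

L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

L. Babai, L. Fortnow, N. Nisan and A. Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Computational Complexity*, 3, 1993.

C. H. Bennett. Logical depth and physical complexity. In *The Universal Turing Machine: A Half-Century Survey*, 1988.

N. Brandt. Lower bounds for Levin–Kolmogorov complexity. In *TCC*, 2024.

D. Filan, M. Hutter and J. Leike. Loss bounds and time complexity for speed priors. arXiv:1604.03343, 2016.

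V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4), 1966.

S. Hirahara. Unexpected hardness results for Kolmogorov complexity under uniform reductions. In *STOC*, 2020.

F. Hou. Prompt length and computability in Solomonoff prediction over a finite horizon. arXiv:2612.26171, 2026.

R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. In *STOC*, 1997.

A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 31(5), 2002.

Y. Liu and R. Pass. On the possibility of basing cryptography on EXP ≠ BPP. In *CRYPTO*, 2021.

H. Putnam. "Degree of confirmation" and inductive logic. In *The Philosophy of Rudolf Carnap*, 1963.

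D. Ronneburger. *Kolmogorov Complexity and Derandomization*. PhD thesis, Rutgers University, 2004.

J. Schmidhuber. The speed prior: a new simplicity measure yielding near-optimal computable predictions. In *COLT*, 2002.

L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4), 1985.

M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 62(2), 2001.

A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Transactions on Information Theory*, 50(12), 2004.

L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16(4), 2007.
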